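# Sharp Rates in the Central Limit Theorem for Multiplicative Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The largest possible Kolmogorov distance between the normal law and the standardized sum of $n$ multiplicative random variables of unit variance is determined under three sets of conditions. If the squares are uncorrelated and have dominated product moments, as in a lemma of Ahmad and Lin, its order is $n^{-(q-2)/(6q-10)}$ for bounded $q$-th moments, $q\ge4$, and $n^{-1/6}$ for bounded variables. If the squares are only uncorrelated and the variables are bounded by $\cosh\kappa>1$, it is asymptotic to $\frac12(\pi\kappa\tanh\kappa/\log n)^{1/2}$. For bounded strongly multiplicative systems its order is $(\log n/n)^{1/4}$.

*AMS Subject Classification:* Primary 60F05; Secondary 60E15.

*Key Words and Phrases:* Multiplicative system of random variables, Berry–Esseen bound, random weights, Gauss quadrature.

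## 1. Introduction.

Ahmad and Lin (1981) obtain the normal limit of a randomly weighted empirical process from a central limit theorem for multiplicative systems, their Lemma 2.7. Let $\xi_1,\dots,\xi_n$ be real random variables with $\sigma_j^2=E\xi_j^2$ and $\sum\sigma_j^2=1$. Apart from Lindeberg's condition, the lemma assumes that for all nonempty $J\subset\{1,\dots,n\}$ and all $i\ne j$,

$$E\prod_{j\in J}\xi_j=0,\tag{1.1}$$

$$E\xi_i^2\xi_j^2=\sigma_i^2\sigma_j^2,\tag{1.2}$$

$$E\prod_{j\in J}\xi_j^2\le C_0\prod_{j\in J}\sigma_j^2.\tag{1.3}$$

For uniformly bounded systems, asymptotic normality holds without (1.3); see Komlós (1973) and McLeish (1974). Ahmad and Lin regard the two results as only slightly different. We ask what Condition (1.3) is worth in terms of

$$\Delta=\sup_x|P[S\le x]-\Phi(x)|,\qquad S=\sum\xi_j .$$

It turns out to separate a polynomial rate from a logarithmic one. Take $\sigma_j^2=1/n$. With (1.3), the optimal rate is $n^{-1/7}$ under a fourth moment bound of the kind that Ahmad and Lin put on their weights, and $n^{-1/6}$ for bounded systems (Theorem 2.1). Without (1.3) it is $(\log n)^{-1/2}$ even for bounded systems, and we find the exact constant (Theorem 2.3).

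We also treat the equinormed strongly multiplicative systems of Alexits (1961), for which $E\xi_j=0$ and

$$E\prod_j\xi_j^{k_j}=\prod_jE\xi_j^{k_j}\quad\text{for all }k_j\in\{0,1,2\}.\tag{1.4}$$

For bounded systems of this kind the optimal rate is $(\log n/n)^{1/4}$ (Theorem 2.5).

The central limit theorem under (1.4) is treated by Gaposhkin (1969). Rates for multiplicative and related systems were given by Paditz and Sharakhmetov (1988) and Fukuyama (1991); see also Lemma 1.1 of Conze, Le Borgne and Roger (2010). As far as we know, the best uniform rate available under (1.4) was $n^{-1/8}$, which is what Esseen's inequality gives from an error $O(|t|^3n^{-1/2})$ in the characteristic function. We know of no matching lower bound for any of the three classes. Martingale differences behave better. In the bounded case they achieve $n^{-1/5}$ under (1.2) (Heyde and Brown (1970)), and $n^{-1/2}\log n$ when the conditional variances are constant (Bolthausen (1982)).

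Our upper bounds start from the product $\prod(1+it\xi_j)$ of Salem and Zygmund (1947). Lemma 2.4 borrows the use of Gauss–Hermite rules against a Gaussian kernel from Wu and Verdú (2010) and Karvonen, Oates and Girolami (2021); see also Ma, Wu and Yang (2024). Here a one-sided error is needed, as well as an exact transfer to $n$ variables. Our lower bounds concern the classes defined above. They do not apply to the weighted empirical process itself, whose summands are independent given the weights.

## 2. Main Results.

Write $V=\sum\xi_j^2$, $U=\sum|\xi_j|^3$ and $L_q=\sum E|\xi_j|^q$. The letter $A$ denotes absolute constants. The constants $c$, $C$ and those implied by $O(\cdot)$ may depend on the fixed parameters $q,\kappa,\eta$, but not on $n$ or on the system.

**THEOREM 2.1.** *(a) Assume (1.1)–(1.3). Then for $4\le q<\infty$,*

$$\Delta\le A\,C_0^{1/2}L_q^{1/(3q-5)}.$$

*If $|\xi_j|\le b$ for all $j$, then $\Delta\le A\,C_0^{1/2}b^{1/3}$.*

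*(b) Let $4\le q\le\infty$. For all large $n$ there is an exchangeable system satisfying (1.1)–(1.3) with $C_0=2$ and $\|\xi_j\|_q\le2n^{-1/2}$, for which*

$$\Delta\ge c\,n^{-(q-2)/(6q-10)}.$$

*For $q=\infty$ the right side is read as $cn^{-1/6}$.*

**REMARK.** If $\|\xi_j\|_q=O(n^{-1/2})$, then $L_q=O(n^{1-q/2})$, so the two bounds have the same order.

**PROOF.** (a) *The upper bound.* We use a smoothing lemma in which an error that is small on a good event is absorbed into $\Delta$.

**LEMMA 2.2.** *There is an absolute $\varepsilon_0>0$ with the following property. Let $S$ be integrable, and let $M$ be a random analytic function on the disc $|t|<2T$ with $M(0)=1$ and*

$$E[e^{itS}M(t)]=e^{-t^2/2},\qquad -T\le t\le T.$$

*If $|M-1|\le\varepsilon_0$ throughout the disc on an event $G$, then*

$$\Delta\le\frac AT+A\,E\Big[\int_{-T}^T\frac{|M(t)-1|}{|t|}\,dt;\ G^c\Big].$$

**PROOF.** Fix a probability density $k$ whose characteristic function $\chi$ is smooth and supported in $[-1,1]$, and put $k_T(x)=Tk(Tx)$. Let $F$ be the distribution function of $S$. The usual smoothing inequality gives $\Delta\le2\sup|(F-\Phi)*k_T|+A/T$. By Fourier inversion,

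$$(F-\Phi)*k_T(x)=\frac1{2\pi}E\int e^{it(S-x)}\,\frac{M(t)-1}{it}\,\chi(t/T)\,dt .$$

On $G$, Cauchy's estimates show that $(M(T\tau)-1)\chi(\tau)/\tau$ and its first two derivatives are at most $A\varepsilon_0$ in modulus. Two integrations by parts then bound the integral by $A\varepsilon_0/(1+T^2(S-x)^2)$. The expectation of this is at most $A\varepsilon_0(2\Delta+2/T)$. For small $\varepsilon_0$ the term in $\Delta$ can be moved to the left side. ‖

Take

$$M(t)=e^{-itS-t^2/2}\prod(1+it\xi_j)=\exp\Big\{\tfrac12t^2(V-1)+\sum\varrho(t\xi_j)\Big\},\tag{2.1}$$

where $\varrho(u)=\log(1+iu)-iu-u^2/2$. By (1.1), $E[e^{itS}M(t)]=e^{-t^2/2}$. By (1.3), $E|M(t)|^2\le C_0$ for real $t$.

For real $u$ we have $|\varrho(u)|\le|u|^3/3$ and $\operatorname{Re}\varrho(u)\le0$. Also $|e^w-1|\le|w|$ if $\operatorname{Re}w\le0$, and $|e^w-1|\le|e^w|\operatorname{Re}w+|\operatorname{Im}w|$ otherwise. Hence, for real $t$,

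$$|M(t)-1|\le\tfrac12t^2|V-1|\,(1+|M(t)|)+\tfrac13|t|^3U.\tag{2.2}$$

Let $G=\{T^2|V-1|\le\varepsilon,\ T^3U\le\varepsilon\}$ with $\varepsilon$ a small absolute constant. On $G$ we have $T|\xi_j|\le\varepsilon^{1/3}$, so by (2.1) the lemma applies. Since $\operatorname{Var}V\le L_4$ by (1.2),

$$\Delta\le A\big\{T^{-1}+C_0^{1/2}T^2L_4^{1/2}+E[T^3U;G^c]\big\}.$$

Hölder's inequality gives $U^{q-2}\le V^{q-3}\sum|\xi_j|^q$ and $U^2\le V\sum\xi_j^4$. Moreover $V\le2(V-1)^2$ when $V>2$. Splitting $G^c$ according as $T^3U\le\varepsilon$, or $T^3U>\varepsilon$ and $V\le2$, or $V>2$, we get

$$E[T^3U;G^c]\le T^2L_4^{1/2}+(2/\varepsilon)^{q-3}T^{3q-6}L_q+\sqrt2\,T^3L_4 .$$

Choose $T=(\varepsilon/2)L_q^{-1/(3q-5)}$. We may assume $T\ge1$. The middle term is then at most $1/T$, and $L_4\le L_q^{2/(q-2)}\le T^{-6}$. This proves the first bound. The second follows from $L_q\le b^{q-2}$ on letting $q\to\infty$.

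(b) *The lower bound.* We construct the law of $x_j=\sqrt n\,\xi_j$. Put

$$T=n^{(q-2)/(6q-10)},\qquad\vartheta=\sqrt n/T^3,\qquad z=T/\sqrt n,\qquad\delta=\vartheta z=T^{-2}.$$

Then $\vartheta=T^{1/(q-2)}\in[1,\sqrt T]$ and $z\le\delta$.

For $0\le\lambda\le1$, let $P_\lambda$ be the law with mean zero carried by the two roots of $x^2=1+\lambda\vartheta x$. It has variance one, and $|x|\le2\vartheta$ on its support. Let $Q_\lambda=P_\lambda^{\otimes n}$. By the Berry–Esseen theorem, the distribution function of $S$ under $Q_\lambda$ is within $O(T^{-3})$ of $\Phi$.

For $0\le\tau\le1$ define $\varphi=\varphi(\tau,\lambda)$ and $w=w(\tau,\lambda)$ by

$$\varphi=\int e^{i\tau zx}dP_\lambda,\qquad izw\varphi=\int xe^{i\tau zx}dP_\lambda .$$

The quadratic relation on the support gives

$$w_\tau=1+i\lambda\delta w+z^2w^2,\qquad w(0,\lambda)=0,\qquad n\log\varphi=-\delta^{-1}\int_0^\tau w .$$

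Thus $w=\tau+O(\delta)$, $w_\tau=1+O(\delta)$, $w_\lambda=O(\delta)$, and

$$-\frac{w^2}{2\delta}-n\log\varphi=\frac1\delta\int_0^\tau w(1-w_\tau)=-\frac{i\lambda\tau^3}3+O(\delta).\tag{2.3}$$

Let $H(w)=(1-w)\exp\{-w^2/(2\delta)+iw^3/3\}$. Define a signed measure on $\mathbb R^n$ by

$$\mu=\operatorname{Re}\oint H(w)\,\varphi^{-n}e^{i\tau TS}\,Q_\lambda\,dw .$$

Here $(\tau,\lambda)$ runs around the boundary of the unit square, with $\tau$ increasing on the side $\lambda=1$. For every $J$, including the empty set, Cauchy's theorem gives

$$\int\prod_{j\in J}x_j\,d\mu=\operatorname{Re}\oint H(w)(izw)^{|J|}dw=0 .$$

Put $\bar Q=Q_0+Q_1+\int_0^1Q_\lambda\,d\lambda$. By (2.3),

$$\mu=k(TS)Q_1-\tilde k(TS)Q_0+\rho,\qquad|\rho|\le A_1\delta\bar Q,$$

where

$$k(y)=\int_0^1(1-\tau)\cos\tau y\,d\tau=\frac{1-\cos y}{y^2}\ge0,\qquad\tilde k(y)=\int_0^1(1-\tau)\cos(\tau y+\tau^3/3)\,d\tau .$$

Since $k(y)\le A/(1+y^2)$,

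$$\int(1+S^2)k(TS)\,dQ_1=O(1/T).\tag{2.4}$$

Next we adjust the moments of the squares. Let

$$Y=n^{-1/2}\sum(x_j^2-1),\qquad Z=n^{-1}\sum_{i\ne j}(x_i^2-1)(x_j^2-1).$$

Under $Q_\lambda$ we have $Y=\lambda\vartheta S$, $V=1+Y/\sqrt n$ and $Z=\lambda^2\vartheta^2(S^2-V)$. By (2.4) and $\vartheta^2\le T$, both $\int Y\,d\mu$ and $\int Z\,d\mu$ are $O(1)$.

Let $Q_*$ be the $n$-th power of the symmetric law on $\{0,\pm\sqrt2\}$ with variance one. Under $Q_*$, $Y$ is a normalized sum of independent signs and $Z=Y^2-1$. Hence there are $\alpha,\beta=O(1)$ such that, with

$$g=\alpha\operatorname{sgn}Y+\beta\{I[|Y|>1]-Q_*[|Y|>1]\},$$

the measure $\mu+gQ_*$ annihilates $Y$ and $Z$. As $g$ has mean zero and depends only on the $|x_j|$, it still annihilates every $\prod_{j\in J}x_j$.

For a small fixed $\varepsilon>0$, the measure

$$\mathbb P=(\tfrac12-3\varepsilon A_1\delta)Q_0+\tfrac12Q_*+\varepsilon(A_1\delta\bar Q+\mu+gQ_*)$$

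is therefore an exchangeable probability satisfying (1.1), (1.2) and $Ex_j^2=1$. It is dominated by a mixture, of total mass $1+O(\varepsilon)$, of product laws with unit variances. So (1.3) holds with $C_0=2$.

If $q=\infty$, then $|x_j|\le2$. If $q<\infty$, exchangeability and (2.4) give

$$E|x_1|^q\le2^{q/2}+O(\varepsilon)+O(\varepsilon\vartheta^{q-2}/T)\le2^q .$$

Finally, $k(0)>\tilde k(0)$, so $\int_{-y}^y(k-\tilde k)>0$ for some fixed $y>0$. Conditioning on the $|x_j|$ and applying the Berry–Esseen theorem shows that $gQ_*$ gives mass $O(n^{-1/2})$ to $\{|TS|\le y\}$. Therefore

$$\mathbb P[|TS|\le y]-\{2\Phi(y/T)-1\}=\frac{\varepsilon}{T\sqrt{2\pi}}\int_{-y}^y(k-\tilde k)+O(T^{-2}),$$

and $\Delta\ge c/T$. ‖

In the next theorem Condition (1.3) is removed.

**THEOREM 2.3.** *Let $K=\cosh\kappa$, $\kappa>0$. Let $\Delta_n(K)$ be the supremum of $\Delta$ over all systems satisfying (1.1) and (1.2) with $\sigma_j^2=1/n$ and $|\xi_j|\le Kn^{-1/2}$. Then*

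$$\lim_{n\to\infty}\sqrt{\log n}\;\Delta_n(K)=\tfrac12\sqrt{\pi\kappa\tanh\kappa}.$$

**REMARK.** For $K=1$ the variables $\sqrt n\,\xi_j$ are independent signs and the rate is $n^{-1/2}$. Any larger bound makes the rate logarithmic.

**PROOF.** Write $L=\log n$ and fix a small $\eta>0$.

(a) *The upper bound.* Let $G=\{|V-1|\le L^{-2}\}$. By (1.2), $P(G^c)\le K^2L^4/n$. For complex $z=x+iy$ put

$$D(z)=E\Big[\prod(1+z\xi_j);G\Big]-1=-E\Big[\prod(1+z\xi_j);G^c\Big],\qquad g(z)=e^{K^2z^2/2}D(z).$$

The second expression for $D$ gives $|g(iy)|\le P(G^c)\le e^{-L+o(L)}$.

For $|z|=O(\sqrt L)$ we have, on $G$, $\prod(1+z\xi_j)=\exp\{zS-z^2/2+o(1)\}$. For real $z$ the product is positive everywhere and has mean one, so $E[e^{xS};G]\le2e^{x^2/2}$. The first expression for $D$ now gives $|D(z)|\le Ce^{y^2/2}$, that is,

$$\log|g(z)|\le\tfrac12(x^2\cosh^2\kappa-y^2\sinh^2\kappa)+O(1).$$

Set $a^2=2(1-\eta)L/(\kappa\sinh\kappa\cosh\kappa)$ and $z=a\sinh(\rho+i\theta)$, $0\le\rho\le\kappa$. We claim that

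$$\log|g(z)|\le-L(1-\rho/\kappa)+\tfrac18a^2\sinh2\kappa\,\sinh2\rho\,\cos2\theta+o(L).$$

Indeed, the two bounds above give this for $\rho=0$ and for $\rho=\kappa$. The left side is subharmonic in $(\rho,\theta)$, the main term on the right is harmonic, and both are periodic in $\theta$. So the maximum principle applies.

At $\theta=\pi/2$, where $y=a\cosh\rho$, the claim reads

$$\log|e^{-y^2/2}D(iy)|\le-L(1-\rho/\kappa)+\tfrac12a^2\sinh\kappa\cosh\rho\,\sinh(\kappa-\rho)+o(L).$$

Since $\cosh\rho\,\sinh(\kappa-\rho)\le\cosh\kappa\tanh(\kappa-\rho)\le(\kappa-\rho)\cosh\kappa$, the right side is at most $-\eta L(1-\rho/\kappa)+o(L)$. For $|y|\le a$, the bound on $g(iy)$ gives directly $-L+\frac12a^2\sinh^2\kappa+o(L)\le-\eta L+o(L)$. Thus

$$|e^{-y^2/2}D(iy)|\le n^{-c}\quad\text{for }|y|\le T:=a\cosh(\kappa-\eta).$$

With $M$ as in (2.1),

$$Ee^{iyS}-e^{-y^2/2}=e^{-y^2/2}D(iy)+E[e^{iyS};G^c]+E[e^{iyS}(1-M(y));G].$$

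By (2.2) the last term is $O(L^{3/2}n^{-1/2})$. So for $|y|\le T$ the left side is at most $n^{-c}$ in modulus. It is also at most $y^2$, because $ES=0$ and $ES^2=1$.

We now use Esseen's inequality with the constant supplied by Beurling's extremal majorant (Vaaler (1985)):

$$\Delta\le\frac{\pi\sup\Phi'}T+A\int_{-T}^T|Ee^{iyS}-e^{-y^2/2}|\,\frac{dy}{|y|}.$$

It gives $\Delta\le(\sqrt{\pi/2}+o(1))/T$. As $\eta\to0$, $T^2/L\to2/(\kappa\tanh\kappa)$, and the upper bound follows.

(b) *The lower bound.* The asserted limit is continuous in $\kappa$, so it suffices to work with an arbitrary $\kappa$ such that $\cosh\kappa<K$. Put $r=1/\cosh\kappa$ and

$$\mathcal Oh(x)=\int h(rx+y\sqrt{1-r^2})\,d\Phi(y).$$

We shall build a system whose sum nearly avoids an interval around the origin. The following lemma provides a continuous model for it.

**LEMMA 2.4.** *Let $B=4+9\kappa$. For every large even $m$ there is a real function $h(x)=\int e^{itx}\nu(dt)$, where $\nu$ is a finite complex measure with $\int|t|^3d|\nu|=O(m^4)$, such that as $m\to\infty$:*

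*(i) $h\ge-o(1)$ on $\mathbb R$, and $h=o(1)$ uniformly on $|x|\le(1-\eta)\frac\pi2(\tanh\kappa/m)^{1/2}$;*

*(ii) $0\le1-\mathcal Oh(x)\le e^{-(2\kappa-B\eta)m}e^{(1-\eta/2)x^2/2}$ for all $x$.*

**PROOF.** We work in the variable $v=x\sqrt{\coth\kappa}$ and identify a function $f$ with the measure $f\,dv$. The facts used about Hermite polynomials and Gauss quadrature are in Szegő (1975).

Let $\psi_j$ be the Hermite functions, orthonormal in $L^2(dv)$, each a polynomial of degree $j$ times $e^{-v^2/4}$. They satisfy $|\psi_j|\le1$ and $\|\psi_j\|_1=O(\sqrt{j+1})$. Mehler's formula states that

$$\mathcal M_\beta(v,v'):=\sum_je^{-j\beta}\psi_j(v)\psi_j(v')=\frac{\exp\{-\frac14(v^2+v'^2)\coth\beta+vv'/(2\sinh\beta)\}}{\sqrt{2\pi(1-e^{-2\beta})}}.$$

In particular,

$$\Lambda_\beta(v):=\sum_je^{-2j\beta}\psi_j(v)^2=\{2\pi(1-e^{-4\beta})\}^{-1/2}e^{-(v^2/2)\tanh\beta}.\tag{2.5}$$

Let $\mathcal K$ be the integral operator with kernel $\mathcal M_\kappa^2$. The function $\mathcal M_\kappa(v,\cdot)^2/\Lambda_\kappa(v)$ is the normal density with mean $rv$ and variance $\tanh\kappa$. Hence $\mathcal Kf=\Lambda_\kappa\,\mathcal Of$.

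Also $\mathcal M_\kappa(v,v')^2$ is a constant multiple of $\mathcal M_\kappa(\sqrt2v,\sqrt2v')$. So $\mathcal K$ has eigenfunctions $\psi_k(\sqrt2v)$ with eigenvalues $ce^{-k\kappa}$. Now $\psi_j^2$ lies in the span of those with $k\le2j$, and $\|\psi_j^2\|_2\le1$. Therefore $\psi_j^2=\mathcal Kg_j$ with

$$\|g_j\|_\infty+\|g_j\|_1\le C(j+1)^2e^{2j\kappa}.\tag{2.6}$$

Let $v_l,w_l$ be the nodes and weights of the $m$-point Gauss rule for the weight $e^{-(1+\eta)v^2/2}$, and put

$$\omega=\sum_lw_le^{v_l^2/2}\delta_{v_l}-e^{-\eta v^2/2}\,dv .$$

This measure annihilates $\psi_i\psi_j$ when $i+j<2m$. A Gauss rule never overestimates an even moment, so $\int e^{\eta v^2/4}d|\omega|=O(1)$. Expanding $\mathcal M_\kappa^2$ and using $\psi_j^2\le e^{2j\beta}\Lambda_\beta$, we obtain

$$|\mathcal K\omega|\le Cm\,e^{-2m(\kappa-\beta)}\Lambda_\beta,\qquad\eta\le\beta\le\kappa-\eta .\tag{2.7}$$

The Gaussian form of the kernel gives

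$$|\mathcal K\omega|\le Ce^{-cv^2}\Lambda_\kappa .\tag{2.8}$$

Put

$$p_0=e^{-2\kappa m+(3+7\kappa)\eta m},\qquad c_j=\min(p_0,e^{-2j\kappa-\sqrt m}),\qquad\Theta=\sum_{j\le m^2}c_j\psi_j^2 .$$

We claim that for large $m$,

$$|\mathcal K\omega|\le\Theta+p_0\Lambda_\kappa .\tag{2.9}$$

If $v^2\ge C_1m$ with $C_1$ large, this follows from (2.8). So let $v^2<C_1m$. Differentiation of (2.5) in $\beta$ shows that the probability distribution $j\mapsto e^{-2j\beta}\psi_j(v)^2/\Lambda_\beta(v)$ has mean $v^2/(4\cosh^2\beta)+O(1)$ and variance $O(m)$, uniformly for $\eta\le\beta\le\kappa$. By Chebyshev's inequality,

$$\Lambda_\beta(v)\le2\sum e^{-2j\beta}\psi_j(v)^2,\quad\text{summed over }\ |j-v^2/(4\cosh^2\beta)|\le m^{2/3}.\tag{2.10}$$

Let $y=v^2/(4(1-\eta)m)$. There are two cases.

Suppose $y\le\cosh^2(\kappa-\eta)$. Choose $\beta$ with $\cosh^2\beta=\max(y,\cosh^2\eta)$ and insert (2.10) in (2.7). The coefficient of $\psi_j^2$ is

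$$Cm\,e^{-2j\kappa}e^{-2(m-j)(\kappa-\beta)}=Cm\,e^{-2m\kappa}e^{2(m-j)\beta}.$$

It is at most $e^{-2j\kappa-\sqrt m}$, because $m-j\ge\eta m-m^{2/3}$. It is at most $p_0$, because either $\beta=\eta$ or $m-j\le\eta m+m^{2/3}$.

Suppose $y>\cosh^2(\kappa-\eta)$. Insert (2.10) with $\beta=\kappa$ in (2.8). Now $v^2\ge m$ and $j\ge(1-3\eta)m-m^{2/3}$. The coefficient is at most $Ce^{-cm-2j\kappa}\le c_j$. This proves (2.9).

Let $g=\sum_{j\le m^2}c_jg_j$. By (2.6), $\|g\|_\infty+\|g\|_1\to0$. The measure $h_1=1-p_0+\omega-g$ satisfies

$$1-\mathcal Oh_1=(p_0\Lambda_\kappa+\Theta-\mathcal K\omega)/\Lambda_\kappa .$$

By (2.9) this is nonnegative and at most $Cm^2p_0e^{x^2/2}$. It is also $O(1)$, and hence at most $Cm^2(p_0e^{x^2/2})^{1-\eta}$.

Let $h$ be the convolution of $h_1$ with a fixed smooth probability density rescaled to $[-1/m,1/m]$. Then $\mathcal Oh(x)$ is an average of values of $\mathcal Oh_1$ at points within $O(1/m)$ of $x$, which gives (ii). The bound on $\nu$ holds because $\omega-g$ has bounded total variation.

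Finally $1+\omega\ge0$. Sturm's comparison theorem, applied to $\psi_m''+(m+\frac12-v^2/4)\psi_m=0$ with $m$ even, shows that there is no node in $|v|<\frac\pi2\{(1+\eta)(m+\frac12)\}^{-1/2}$. On this interval $1+\omega$ has density $1-e^{-\eta v^2/2}=o(1)$. This gives (i). ‖

We now transfer $h$ to the discrete cube. Let $N=\lfloor(1-\eta)n\rfloor$, and take $m$ even with $m\sim(1+\eta)L/(2\kappa-B\eta)$. On $\{-1,1\}^N$ with the uniform law put $X=N^{-1/2}\sum\epsilon_j$. Let $\mathcal N$ be the linear operator that multiplies each monomial $\prod_{j\in J}\epsilon_j$ by $r^{|J|}$, and let

$$f_0=\mathcal N^{-1}[(\mathcal Oh)(X)].$$

If $h$ is replaced by $e^{itx}$ and $u=t/\sqrt N$, the right side becomes

$$\prod_je^{-(1-r^2)u^2/2}(\cos ru+ir^{-1}\epsilon_j\sin ru).$$

Each factor has modulus at most one and differs from $e^{iu\epsilon_j}$ by $O(|u|^3)$. Integrating against $\nu$ gives $\|f_0-h(X)\|_\infty=O(m^4N^{-1/2})=o(1)$.

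By (i), there are $\gamma_n\downarrow0$ such that $f_1=(1-\gamma_n)f_0+\gamma_n\ge0$. By (ii) and the bound $Ee^{(1-\eta/2)X^2/2}\le(2/\eta)^{1/2}$, we have $\mathcal Nf_1\le1$ and $Ef_1=E\mathcal Nf_1\ge1-o(1/n)$.

Let $p$ be the solution, of exact order $1/n$, of

$$\frac{p(1-p)(r^{-2}-1)^2}{\{1+p(r^{-2}-1)\}^2}=\frac{n-N}{n(N-1)}.\tag{2.11}$$

Put $f=(1-p)f_1/Ef_1$. Then $0\le f\le f_1$, $\mathcal Nf\le1$ and $Ef=1-p$. Define a random pair $(R,\epsilon)$ by

$$P[R=a,\ \epsilon=e]=2^{-N}f(e),\qquad P[R=a/r,\ \epsilon=e]=2^{-N}(1-\mathcal Nf(e)),$$

where $a>0$ is now fixed by $ER^2=1/N$. For nonempty $J$, the contributions of the two values of $R$ to $E\prod_{j\in J}(R\epsilon_j)$ cancel exactly.

Place $R\epsilon_1,\dots,R\epsilon_N$ at $N$ distinct positions, chosen uniformly and independently of $(R,\epsilon)$, and set the other $n-N$ coordinates equal to zero. The resulting system satisfies (1.1) and $\sigma_j^2=1/n$. The left side of (2.11) equals $N^2\operatorname{Var}R^2$, so

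$$E\xi_i^2\xi_j^2=\frac{N(N-1)}{n(n-1)}ER^4=n^{-2},$$

which is (1.2). Also $|\xi_j|\le N^{-1/2}\cosh\kappa\le Kn^{-1/2}$ when $\eta$ is small.

On $\{R=a\}$ we have $S=(1+o(1))X$. With $d=(1-2\eta)\frac\pi2(\tanh\kappa/m)^{1/2}$, property (i) therefore gives $P[|S|\le d]=o(d)$. The normal probability of $[-d,d]$ is asymptotic to $2d/\sqrt{2\pi}$. Hence $\Delta\ge(1-o(1))d/\sqrt{2\pi}$, and letting $\eta\to0$ completes the proof. ‖

Condition (1.4) implies (1.1)–(1.3) with $C_0=1$. It also gives a better rate than Theorem 2.1.

**THEOREM 2.5.** *(a) If (1.4) holds, $E\xi_j=0$ and $|\xi_j|\le b\le\frac12$, then $\Delta\le A\{b^2\log(1/b)\}^{1/4}$.*

*(b) For all large $n$ there is an exchangeable system of this kind with $|\xi_j|\le2n^{-1/2}$ and $\Delta\ge c(\log n/n)^{1/4}$.*

**PROOF.** (a) *The upper bound.* We may assume that $b$ is small. Let $T=\gamma\{b^2\log(1/b)\}^{-1/4}$ with $\gamma$ a small absolute constant, and take

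$$M(t)=e^{-itS-t^2/2}\prod_j\frac{1+it\xi_j-t^2\xi_j^2/3}{1-t^2\sigma_j^2/3}.$$

By (1.4), $E[e^{itS}M(t)]=e^{-t^2/2}$. The coefficient $1/3$ removes the cubic term:

$$\log(1+iu-u^2/3)=iu+u^2/6+O(u^4).$$

Thus $\log M(t)=t^2(V-1)/6+O(|t|^4b^2(V+1))$. With $Y=T^2(V-1)$ this gives

$$|\log M(t)|\le A|t/T|^2(|Y|+\gamma^4),\qquad|t|<2T.$$

Lemma 2.2 applies with $G=\{|Y|\le\varepsilon\}$, where $\varepsilon$ is a small absolute constant and $4\gamma^4\le\varepsilon^2$. It yields

$$\Delta\le A/T+A\,E[e^{A|Y|};\,|Y|>\varepsilon].$$

By convexity, $e^{s\xi_j^2}\le1+\xi_j^2(e^{sb^2}-1)/b^2$. So (1.4) gives $Ee^{s(V-1)}\le e^{s^2b^2}$ for $|s|b^2\le1$. Taking $s=\pm2T^2\varepsilon^{-1}\log(1/b)$, we find

$$E[e^{A|Y|};\,|Y|>\varepsilon]\le2e^{A\varepsilon}\,b^{2-4\gamma^4/\varepsilon^2}=O(b)=O(1/T).$$

(b) *The lower bound.* Let $\xi_j=y_j/\sqrt{5n}$ with $y_j\in\{-3,-1,1,3\}$. Assign to these four points the coefficients $c_y=-1,3,-3,1$. They annihilate quadratic polynomials, and $\sum c_yy^3=48$. For $|\theta|\le1/24$, the law $P_\theta(y)=\frac14+\theta c_y$ has mean $0$, variance $5$ and third moment $48\theta$. Let $Q$ be the uniform mixture of the $P_\theta^{\otimes n}$. It satisfies (1.4).

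Put $e_y=(y,y^2-5,y^3)$ and $w=(s,u,z)=\sum_je_{y_j}$. The vector $w$ determines the numbers of occurrences of the four values, and it ranges over part of a translate of a fixed three-dimensional lattice. For lattice points with $|s|,|u|\le n^{2/3}$ and $|z|\le3n/2$, all four numbers are of order $n$. Stirling's formula then gives

$$P_\theta^{\otimes n}(w)\ge cn^{-3/2}\exp\{-C|w-(0,0,48\theta n)|^2/n\}.$$

Integrating over $|\theta-z/(48n)|\le n^{-1/2}$,

$$Q(w)\ge cn^{-2}\exp\{-C(s^2+u^2)/n\}.\tag{2.12}$$

Let $f$ be a function supported well inside this range, and let $\mu$ be the exchangeable signed measure with

$$\mu(w)=\sum_yc_yf(w-e_y).$$

It is the symmetrization of the product of $(c_y)$ with the exchangeable measure on $n-1$ coordinates that has masses $f$. Hence $\mu$ annihilates every polynomial of degree at most two in each variable. So $Q+\varepsilon\mu$ satisfies (1.4) whenever it is nonnegative.

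Let $\ell=(\gamma n\log n)^{1/4}$ with $\gamma>0$ small. Let $\phi$ be a smooth probability density supported in $[-1,1]$ with $\phi(0)>0$. Put

$$H(s,u)=\Phi\Big(\frac s{\sqrt{\ell^2+u/3}}\Big),\qquad\chi(u)=\int_{u/\sqrt n}^{(u+\ell^2)/\sqrt n}\phi,$$

$$f(w)=\ell n^{-3/2}H(s,u)\,\chi(u)\,\phi(s/\sqrt n)\,\phi(z/n).$$

On the support of $f$ we have $\ell^2/2\le\ell^2+u/3\le2\ell^2$, and

$$\partial_s^i\partial_u^j\partial_z^kf=O(\ell n^{-3/2}n^{-(i+2j+4k)/4}).$$

In the Taylor expansion of $\mu(w)$ the terms with $i+2j+4k\le2$ vanish. Thus

$$\mu(w)=48\,\partial_s(f_u-f_{ss}/6)+O(\ell n^{-5/2}).$$

Now $H_u=H_{ss}/6$, and terms in which $\phi(s/\sqrt n)$ is differentiated fall into the remainder. Therefore

$$\mu(w)=\frac{48}{n^2}\,\ell H_s\Big\{\phi\Big(\frac{u+\ell^2}{\sqrt n}\Big)-\phi\Big(\frac u{\sqrt n}\Big)\Big\}\phi\Big(\frac s{\sqrt n}\Big)\phi\Big(\frac zn\Big)+O(n^{-2-1/5}).\tag{2.13}$$

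Here $0\le\ell H_s\le1$. The main term is negative only where $|s|,|u|\le\sqrt n$, and there $Q(w)\ge cn^{-2}$. On the whole support of $\mu$, (2.12) gives $Q(w)\ge cn^{-2-C\gamma}$. Choose $\gamma$ with $C\gamma<1/5$. Then $Q+\varepsilon\mu\ge0$ for a small fixed $\varepsilon>0$.

Sum (2.13) over the lattice points with $|s|\le\ell$. The remainder contributes $O(n^{-2-1/5}\cdot\ell\cdot\ell^2\cdot n)=o(\ell/\sqrt n)$. The main term is a Riemann sum, concentrated near $u=-\ell^2$ and $u=0$. It gives

$$\mu[|s|\le\ell]=\big(c+o(1)\big)\big\{\Phi(\sqrt{3/2})-\Phi(1)\big\}\,\ell/\sqrt n,\qquad c>0.$$

Under $Q$ the distribution function of $S$ is within $O(n^{-1/2})$ of $\Phi$. Under $Q+\varepsilon\mu$ we therefore have $\Delta\ge c\,\ell/\sqrt n$, which is of order $(\log n/n)^{1/4}$. ‖
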